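# For which designs is internalized marginal integration consistent?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The internalized marginal integration estimator (IMIE) is commonly used as a fast equivalent of the classical one (CMIE). We determine for which covariate distributions this is justified, without assuming a density. We use deterministic bandwidths and nonnegative, compactly supported kernels that are radial and mildly smooth in the direction of interest. The response has a bounded conditional fourth moment, and the marginal impact is assumed identifiable. The CMIE is then always consistent. The IMIE estimates the marginal impact times a factor determined by the local geometry of the distribution of the covariate of interest. It is consistent along a set of bandwidths of logarithmic density one if and only if, along such a set, this distribution looks locally like Lebesgue measure on a subspace. For a scalar covariate and the quartic kernel, it is consistent for all admissible bandwidth sequences if and only if the distribution locally approaches one of five explicit patterns. For the stationary law of a simple autoregression, every bandwidth sequence fails. One further normalization removes the defect.

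AMS Subject Classification: 62G08, 62G20, 28A75
Keywords: marginal integration, internalized estimator, universal consistency, tangent measures.

# 1 Introduction

Marginal integration estimates the effect of a covariate by averaging a multivariate pre-smoother over the remaining ones (Tjøstheim and Auestad 1994, Linton and Nielsen 1995). In an additive model this recovers the corresponding component. The CMIE uses the Nadaraya–Watson pre-smoother, which divides by a density estimate at the point of evaluation. The IMIE of Kim, Linton and Hengartner (1999) divides each summand by the density estimate at its own observation, following Mack and Müller (1989) and Jones, Davies and Park (1994). This reduces the cost of direct computation from $O(n^3)$ to $O(n^2)$.

Dette, von Lieres und Wilkau and Sperlich (2001) compared the two methods and built tests of additivity on the IMIE. In their simulations the IMIE coped better with sparse and strongly dependent designs. They regarded the two estimators as asymptotically equivalent and asked how they differ in finite samples. Since the IMIE is recommended for difficult designs, a prior question suggests itself: *for which designs is internalization asymptotically harmless at all?*

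For the Nadaraya–Watson estimator the design plays no role in consistency (Devroye and Wagner 1980, Spiegelman and Sacks 1980, building on Stone 1977). Limit theory for kernel methods under singular designs has been developed by Kankanala and Zinde-Walsh (2024) and Schafgans and Zinde-Walsh (2026). The former authors point out that singular laws also model densities which vary sharply on the scale of the bandwidth. In contrast, the theory of internalized estimators known to us assumes a smooth density, see also Hengartner and Sperlich (2005) and Linton and Jacho-Chávez (2010).

We give necessary and sufficient conditions. They concern the function $S_h$ obtained by applying the population version of the internalized smoother to the constant one. For the uniform kernel this function appears in Aldaz (2019), where its supremum gives the $L^1$ norm of an averaging operator. Minne and Tewodrose (2022) assume that neighbouring balls have nearly equal mass in order to compare Laplacians built from this operator and from its symmetrization. We argue in the opposite direction. We show that $S_h\to1$ forces neighbouring kernel masses to agree, and that this forces the design to be flat at most scales.

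The last step is in the spirit of the theorems of Marstrand (1964) and Preiss (1987), see Pigati (2026) for a recent treatment. Those theorems assume that, at almost every centre, the mass of a ball is asymptotic to a multiple of a power of its radius. Our hypothesis compares two nearby centres at a single radius and holds only on average. No dimension, density bound or doubling condition is assumed. We borrow the random blow-ups of Mörters and Preiss (1998) and Hochman (2010), and the idea of differentiating a potential along the support from Kirchheim and Preiss (2002).

Section 2 identifies what the two methods estimate. Section 3 characterizes the designs for which the IMIE is consistent. Section 4 contains examples and a consequence for testing additivity. The theorems are proved in Section 5.

# 2 Marginal Integration under General Designs

## 2.1 Definitions and Assumptions

Let $(X_i,Y_i)$ be independent copies of $(X,Y)$. Write $X=(U,V)$, where $U\in\mathbb R^k$ is the covariate of interest and $V\in\mathbb R^{d-k}$. Denote the laws of $X,U,V$ by $P,\mu,\lambda$. With $m(x)=E[Y\mid X=x]$, the marginal impact of $U$ is
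$$\theta(u)=\int m(u,v)\,d\lambda(v).$$
Put $K_h(u)=K(u/h)$, $L_g(v)=L(v/g)$ and $W(x,x')=K_h(u-u')L_g(v-v')$. Normalizing constants cancel and are omitted. With $0/0=0$, the CMIE and the IMIE are
$$\hat\theta^C(u)=\frac1n\sum_{l,j}\frac{W((u,V_l),X_j)\,Y_j}{\sum_iW((u,V_l),X_i)},\qquad
\hat\theta^I(u)=\frac1n\sum_{l,j}\frac{W((u,V_l),X_j)\,Y_j}{\sum_iW(X_j,X_i)}.\tag{2.1}$$
We allow $k=d$. Then $\theta=m$, and (2.1) defines the ordinary and the internalized Nadaraya–Watson estimator. Our assumptions are as follows.

*(A1) $Q=\mu\otimes\lambda$ is absolutely continuous with respect to $P$.*

*(A2) $E[Y^4\mid X]\le B^4$ for a constant $B$.*

*(A3) $K(u)=\kappa(|u|^2)$, where $\kappa$ is continuous, nonincreasing, continuously differentiable on some interval $[0,\epsilon)$, positive on $[0,1)$ and zero on $[1,\infty)$, with $\kappa(0)=1$. The kernel $L$ is symmetric, compactly supported and bounded away from zero near the origin, with $0\le L\le L(0)=1$.*

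*(A4) The bandwidths are admissible, that is, deterministic with $h,g\to0$ and $nh^kg^{d-k}\to\infty$.*

Assumption (A1) says that $\theta$ is identifiable. Indeed, if $P(N)=0<Q(N)$, then $m$ and $m+1_N$ describe the same data but have different marginal impacts. Assumption (A3) covers the Epanechnikov, quartic and tricube kernels, and is in force throughout.

Let $\|\cdot\|_n$ be the root mean square over the design points. We call an estimator *consistent* for a design and a bandwidth sequence if $E\|\hat\theta-\theta\|_n^2\to0$ for every response satisfying (A2).

## 2.2 What the IMIE Estimates

Define
$$D_h^\mu(u)=\int K_h(u-u')\,d\mu(u'),\qquad S_h^\mu(u)=\int\frac{K_h(u-u')}{D_h^\mu(u')}\,d\mu(u'),\qquad \beta_\mu(h)=\int|S_h^\mu-1|\,d\mu .$$
We drop the index $\mu$ when it is clear. Note that $\int S_h\,d\mu=1$, so that $\beta\le2$.

**Theorem 1** *Assume (A1)–(A4).*

(i) *The CMIE is consistent.*

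(ii) *$E\|\hat\theta^I-S_h\theta\|_n^2\to0$. The IMIE is consistent if and only if $\beta_\mu(h)\to0$ along the bandwidth sequence.*

(iii) *Let $\hat1^I$ be the IMIE computed with all responses equal to one. Then $\hat\theta^I/\hat1^I$ is consistent.*

Under (A1), therefore, neither the law of $V$ nor its dependence on $U$ affects consistency. The estimator in (iii) still needs only $O(n^2)$ operations. Its double normalization is familiar from diffusion maps (Coifman and Lafon 2006).

One might expect that $S_h$ could be close to one through cancellation between crowded and sparse neighbourhoods. The next result excludes this. Given $U\sim\mu$, draw a neighbour $U'$ with $\mu$-density $K_h(U-\cdot)/D_h(U)$, and put
$$J_\mu(h)=E\log\frac{D_h(U')}{D_h(U)} .$$
This is the Kullback–Leibler divergence between the laws of $(U,U')$ and $(U',U)$. It vanishes exactly when $D_h(U')=D_h(U)$ almost surely.

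**Theorem 2** *There is a constant $C$, depending only on $k$ and $K$, such that for all probability measures $\mu$ and all $h>0$*
$$\tfrac12\beta_\mu(h)^2\le J_\mu(h)\le C\beta_\mu(h)\log\frac4{\beta_\mu(h)} .$$
*The right side is read as zero if $\beta_\mu(h)=0$.*

# 3 Designs for which the IMIE is Consistent

Let $\mathcal M$ be the set of Radon measures $\nu$ on $\mathbb R^k$ with $\int K\,d\nu=1$. It is a Polish space under vague convergence, and we fix a compatible metric $\varrho\le1$. The *blow-up* of a measure $\mu$ at the point $u$ and scale $h$ is
$$\mu_{u,h}(A)=\mu(u+hA)/D_h^\mu(u).$$
It belongs to $\mathcal M$ whenever the denominator is positive, in particular for $u\in\operatorname{supp}\mu$.

A measure in $\mathcal M$ is *flat* if it is a multiple of Lebesgue measure on a linear subspace. This includes $\delta_0$. It is *homogeneous* if its support contains $0$ and the isometries preserving it act transitively on its support. Denote the two classes by $\mathcal F\subset\mathcal H$, and put
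$$\Delta^{\mathcal F}_\mu(h)=E\varrho(\mu_{U,h},\mathcal F),\qquad \Delta^{\mathcal H}_\mu(h)=E\varrho(\mu_{U,h},\mathcal H).$$
Sets of bandwidths are measured by $dh/h$. A set $G\subset(0,1]$ has logarithmic density one if its share of $[a,1]$ tends to one as $a\to0$.

**Theorem 3** *Let $\mu_n$ be arbitrary probability measures on $\mathbb R^k$, and let $0<a_n<b_n$ with $b_n/a_n\to\infty$. Then*
$$\frac1{\log(b_n/a_n)}\int_{a_n}^{b_n}\beta_{\mu_n}(h)\frac{dh}h\to0
\quad\Longleftrightarrow\quad
\frac1{\log(b_n/a_n)}\int_{a_n}^{b_n}\Delta^{\mathcal F}_{\mu_n}(h)\frac{dh}h\to0 .\tag{3.1}$$
*In particular, for a fixed design satisfying (A1), the following are equivalent.*

(a) *There is a set $G$ of logarithmic density one such that the IMIE is consistent for all admissible bandwidth sequences with $h\in G$.*

(b) *$\Delta^{\mathcal F}_\mu(h)\to0$ as $h\to0$ in some set of logarithmic density one.*

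In the usual case of a scalar covariate we can say more. The kernel with $p=2$ below is the quartic kernel used in the simulations of Dette et al. (2001).

**Theorem 4** *Let $k=1$ and $K(u)=(1-u^2)_+^p$ with an integer $p\ge2$.*

(i) *Under (A1), the IMIE is consistent for all admissible bandwidth sequences if and only if $\Delta^{\mathcal H}_\mu(h)\to0$ as $h\to0$.*

(ii) *For every $\epsilon>0$ there is a $\delta>0$ with the following property. For every $\mu$ and every interval $[a,b]$ with $b/a\ge1/\delta$, the set*
$$\{h\in[a,b]:\ \beta_\mu(h)\le\delta,\ \Delta^{\mathcal F}_\mu(h)\ge\epsilon\}$$
*has logarithmic measure at most $\epsilon\log(b/a)$.*

On the line, $\mathcal H$ consists of five patterns, up to normalization:

- one atom;
- two atoms of equal mass;
- counting measure on a lattice $b\mathbb Z$;
- counting measure on a double lattice $b\mathbb Z\cup(a+b\mathbb Z)$;
- Lebesgue measure.

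Kirchheim and Preiss (2002) obtained this list for measures that give the same mass to all balls of equal radius centred in the support. Here it must be derived from less, because two centres can be compared only at radii exceeding their distance. Part (ii) sharpens Theorem 3: apart from a small share of the scales, a small bias at bandwidth $h$ requires flatness at the same $h$.

We do not obtain an analogue of Theorem 4 for $k\ge2$. For $k\ge2$, Theorem 3 does not cover product kernels in the direction of $U$.

# 4 Examples and Consequences

## 4.1 Good and Bad Designs

The proof of Theorem 3 shows that $\Delta^{\mathcal H}\to0$ implies $\beta\to0$ along any sequence, in every dimension. This yields the first two examples.

*Densities, atoms and manifolds.* Let $\mu$ be a countable mixture of laws that have densities on $C^1$ submanifolds of any dimensions $0,\dots,k$. By the Lebesgue–Besicovitch differentiation theorem, $\mu_{u,h}$ converges to a flat measure for $\mu$-almost every $u$. Under (A1) the IMIE is thus consistent for all admissible bandwidths. The densities need not be continuous or bounded away from zero.

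*A good singular design.* Let $U=\sum_{j\ge1}\xi_j/j!$ with independent symmetric signs $\xi_j$. Ratios of successive coefficients tend to zero. Hence every limit of blow-ups is one atom or two equal atoms, and $\beta(h)\to0$. The blow-ups at $h=1/j!$ stay away from $\mathcal F$, so an exceptional set of bandwidths is needed in Theorem 3(b).

*A design for which every bandwidth fails.* Let $U=\sum_{j\ge0}a^j\xi_j$ with $0<a<1/2$, the stationary law of $U_t=aU_{t-1}+\xi_t$. For the kernels of Theorem 4,
$$\inf_{0<h\le1}\beta(h)>0 .\tag{4.1}$$
To see this, note that $D_h$ has a positive derivative at the left endpoint of the support, which is not isolated. So $D_h$ is not locally constant on the support, and $J(h)>0$ for every $h$. The law consists of two copies of itself, scaled by $a$ and separated by a gap $\gamma>0$. Therefore $J(h)=J(h/a)$ for $h\le\gamma$. Since $J$ is continuous, it is bounded away from zero on $(0,1]$, and Theorem 2 gives (4.1).

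*Noninteger dimension.* Let $s$ not be an integer. Suppose that, for all $u$ in a set of positive $\mu$-measure, $\mu(B(u,r))/r^s$ stays bounded away from $0$ and $\infty$ as $r\to0$. At such $u$, every limit $\nu$ of blow-ups has $\nu(B(0,r))\asymp r^s$ and is not flat. As $\mathcal F$ is compact, Fatou's lemma gives $\liminf_{h\to0}\Delta^{\mathcal F}(h)>0$. By (3.1), $\beta$ is bounded away from zero on a set of positive lower logarithmic density. In the setting of Theorem 4, this density can be taken arbitrarily close to one.

*Strong correlation.* Let $k=2$, let $\mu_\rho$ be normal with unit variances and correlation $\rho$, and take $h=\sqrt{1-\rho}$. As $\rho\to1$, the blow-ups converge in law to a measure whose density, in principal axes, is proportional to $\exp\{-(x_2+Z)^2/2\}$, with $Z$ standard normal. For this measure $D_1$ is not constant. Lemma 3(iii) below gives $\liminf_{\rho\to1}\beta_{\mu_\rho}(\sqrt{1-\rho})>0$. So the factor $S_h$ also matters for smooth designs whose thickness is comparable to the bandwidth.

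## 4.2 Tests of Additivity

Let $\hat\theta^I_\alpha$ be the IMIE for the coordinate $X_\alpha$, and put $\hat m_0=\sum_\alpha\hat\theta^I_\alpha-(d-1)\bar Y$. Let $\hat m$ be the internalized estimator with $k=d$ and bandwidth $h_0$. Three of the statistics of Dette et al. (2001) are
$$T_1=\|\hat m-\hat m_0\|_n^2,\qquad T_2=\frac1n\sum_i(Y_i-\hat m_0(X_i))(\hat m-\hat m_0)(X_i),\qquad T_3=\|Y-\hat m_0\|_n^2-\|Y-\hat m\|_n^2 .$$

**Corollary 5** *Suppose that (A1)–(A4) hold for each of these $d+1$ estimators, that each $X_\alpha$ has a density, and that $m$ is additive. With $R_n=\int m^2(S^P_{h_0}-1)^2dP$,*
$$T_1=R_n+o_P(1),\qquad T_2=o_P(1),\qquad T_3=-R_n+o_P(1).$$

Indeed, Theorem 1 and the first example allow us to replace $\hat m_0$ by $m$ and $\hat m$ by $S^P_{h_0}m$. The first two claims then follow from Chebyshev's inequality, and the third from the identity $T_3=2T_2-T_1$.

Dependence alone can keep $R_n$ away from zero. Let $P_1$ be the law on $[0,1]^2$ under which the successive pairs of ternary digits are independent and uniform on the six pairs of unequal digits. This is a copula of the type constructed by Fredricks, Nelsen and Rodríguez-Lallena (2005). Mix it with the uniform law, using any weight in $(0,1)$. The resulting $P$ has uniform marginals and satisfies (A1). On the support of $P_1$ we have $P(B(x,r))\asymp r^{\log6/\log3}$.

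If $|m|\ge1$, then $R_n\ge\beta_P(h_0)^2$. This is bounded away from zero for $h_0$ in a set of positive lower logarithmic density. For admissible bandwidths in that set, a test based on $T_1$ with critical values tending to zero rejects the true hypothesis with probability tending to one. The example lies outside the smooth density assumption of Dette et al. (2001), and we make no claim about bootstrap critical values.

# 5 Appendix: Proofs

Constants $c,C$ depend only on the kernels and dimensions. Partition $\mathbb R^d$ into boxes with sides $\delta h$ in the first $k$ coordinates and $\delta g$ in the others. For a small fixed $\delta$ we have $W(x,x')\ge c$ whenever $x,x'$ lie in one box $A$. For a probability measure $\nu$ write $W\nu(x)=\int W(x,y)\,d\nu(y)$. Then $W\nu\ge c\nu(A)$ on $A$, which gives the covering bounds familiar from Devroye and Wagner (1980):
$$\int_A\frac{d\nu}{W\nu}\le\frac1c,\qquad \sup_x\int\frac{W(x,y)}{W\nu(y)}\,d\nu(y)\le C .\tag{A.1}$$
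Applied to $K$ alone, they give for all $\mu$, $h$ and $R>0$
$$S_h\le C,\qquad \int\frac{\mu(B(u,Rh))}{D_h(u)}\,d\mu(u)\le C_R .\tag{A.2}$$

## 5.1 Proof of Theorem 1

By (A.1) and Markov's inequality, the event $\{|X|\le R,\ nWP(X)\le M\}$ has probability $O(1/(nh^kg^{d-k}))$ for fixed $R,M$. Hence
$$nWP(X)\to\infty\quad\text{in probability.}\tag{A.3}$$
For $z\in L^1(P)$ put $\bar z(x)=\int W(x,y)z(y)\,dP(y)/WP(x)$. The map $z\mapsto\bar z$ has norm at most $C$ on $L^1(P)$ by (A.1). Approximation by continuous functions of compact support gives
$$\bar z\to z\quad\text{in }L^1(P).\tag{A.4}$$
Introduce the counts
$$N_j=\sum_iK_h(U_i-U_j),\qquad N_j'=\sum_iL_g(V_i-V_j),\qquad N_j''=\sum_iW(X_i,X_j).$$
Given $X_1$, each count with $j=1$ is one plus a sum of independent variables in $[0,1]$, and $N_1''$ is the smallest. By (A.3) and Chebyshev's inequality, all three tend to infinity in probability, and
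$$\frac{N_1}{nD_h(U_1)},\quad \frac{N_1'}{n\int L_g(V_1-v)\,d\lambda(v)},\quad \frac{N_1''}{nWP(X_1)}\ \xrightarrow{P}\ 1 .\tag{A.5}$$
Put $a_{ij}=K_h(U_i-U_j)/N_j$, so that $\sum_ia_{ij}=1$.

**Lemma 1** *If $(U_j,Z_j)$ are i.i.d., $E|Z|<\infty$ and $z(U)=E[Z\mid U]$, then $E|\sum_ja_{1j}Z_j-S_h(U_1)z(U_1)|\to0$.*

*Proof.* Exchangeability gives $E\sum_ja_{1j}|Z_j|=E|Z|$, and $S_h\le C$. By approximation in $L^1$ we may therefore assume $Z=z(U)+\xi$, where $z$ is continuous with compact support, $\xi$ is bounded and $E[\xi\mid U]=0$.

Since $\sum_ia_{ij}^2\le1/N_j$, we have $E(\sum_ja_{1j}\xi_j)^2\le\|\xi\|_\infty^2E(1/N_1)\to0$. Uniform continuity gives $E\sum_ja_{1j}|z(U_j)-z(U_1)|\to0$. It remains to treat $Z=1$.

Fix $M>0$ and put
$$q=\frac{1\{nD_h\ge M\}}{D_h},\qquad p_n=\mu\{nD_h<M\},\qquad T=\frac1n\sum_jK_h(U_1-U_j)q(U_j).$$
Then $p_n\to0$. By exchangeability and $\operatorname{Var}(N_1\mid U_1)\le nD_h(U_1)$,
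$$E\Big|\sum_ja_{1j}-T\Big|\le E|1-N_1q(U_1)/n|\le p_n+M^{-1}+M^{-1/2}.$$
The function $S'(u)=\int K_h(u-u')q(u')\,d\mu(u')$ satisfies $S'\le S_h$ and $\int(S_h-S')\,d\mu=p_n$. As $q\le n/M$, the conditional mean of $T$ given $U_1$ is within $1/M+C/n$ of $S'(U_1)$, and its conditional variance is at most $C/M$. Let $n\to\infty$ and then $M\to\infty$. □

**Lemma 2** *Let $w=dQ/dP$ and $\hat w_j=N_jN_j'/(nN_j'')$. Then $E|\hat w_1-w(X_1)|\to0$.*

*Proof.* We have $\bar w=WQ/WP$, and $WQ$ is the product of the two marginal kernel masses. So (A.4) and (A.5) give $\hat w_1\to w(X_1)$ in probability. By Scheffé's lemma it suffices to show that $\limsup E\hat w_1\le1$.

Write $K_i=K_h(U_i-U_1)$, $L_i=L_g(V_i-V_1)$ and $W_i=K_iL_i$. Then
$$N_1N_1'\le N_1''+2n+\sum_{i\ne l,\ i,l\ge2}K_iL_l .$$
Let $E_1$ denote expectation given $X_1$. Independence gives
$$E_1\frac{K_2L_3}{N_1''}\le E_1\frac{K_2L_3}{1+\sum_{i\ge4}W_i}
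=\bar w(X_1)\,E_1\frac{W_3}{1+\sum_{i\ge4}W_i}
\le\bar w(X_1)\,E_1\frac{W_3}{\sum_{i\ge3}W_i}\le\frac{\bar w(X_1)}{n-2}.$$
Thus $E\hat w_1\le1/n+2E(1/N_1'')+E\bar w(X_1)\to1$. □

We now prove the theorem, with a version of $m$ bounded by $B$. At $U_1$, each of the three estimators is a combination of the $Y_j$ with nonnegative weights that depend only on the design and have sum at most $C$. For the IMIE this is (A.1) applied to the empirical measure. By (A2) all fourth moments are bounded. It therefore suffices to prove convergence in probability at $U_1$.

*Proof of (i).* Let $\tilde m$ be the Nadaraya–Watson estimator and $\zeta=(U_1,V_2)$. Then
$$E|\hat\theta^C(U_1)-\theta(U_1)|\le E|\tilde m(\zeta)-m(\zeta)|+O(n^{-1/2}).$$
The point $\zeta$ has law $Q$. By (A1), (A.3) and (A.4), $nWP(\zeta)\to\infty$ and $\bar m(\zeta)\to m(\zeta)$ in probability.

Given $\zeta$, the sums over $j\ge3$ of $W(\zeta,X_j)Y_j$ and of $W(\zeta,X_j)$ have means $(n-2)WP(\zeta)\bar m(\zeta)$ and $(n-2)WP(\zeta)$. Their variances are $O(nWP(\zeta))$, and the terms $j=1,2$ are $O_P(1)$. Hence $\tilde m(\zeta)\to m(\zeta)$ in probability, and in $L^1$ because its fourth moment is bounded.

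*Proof of (ii).* Definition (2.1) can be written as $\hat\theta^I(U_1)=\sum_ja_{1j}\hat w_jY_j$. Replacing $\hat w_j$ by $w(X_j)$ costs at most $BE|\hat w_1-w(X_1)|\to0$ in $L^1$. Since $E[w(X)Y\mid U]=\theta(U)$, Lemma 1 gives the first claim. For the second, $\int\theta^2(S_h-1)^2d\mu$ is at most $CB^2\beta(h)$, and is at least $\beta(h)^2$ when $Y=1$.

*Proof of (iii).* If $|u-u'|<h$, then $D_h(u')\le\mu(B(u,2h))$. Hence $S_h(u)\ge D_h(u)/\mu(B(u,2h))$, and $E[1/S_h(U)]\le C$ by (A.2). Now apply (ii) to the numerator and the denominator. □

## 5.2 Proof of Theorem 2

By scaling we take $h=1$ and omit this index. Let $\pi$ and $\pi'$ be the laws of $(U,U')$ and $(U',U)$. The $\mu$-density of $U'$ is $S$, so Pinsker's inequality gives
$$\beta\le\|\pi-\pi'\|_1=\iint K(u-u')\Big|\frac1{D(u)}-\frac1{D(u')}\Big|\,d\mu(u)\,d\mu(u')\le\sqrt{2J}.\tag{A.6}$$

For the upper bound let $0<t\le1$, and define
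$$F(u)=\int e^{-t|u-u'|}d\mu(u'),\qquad \phi=1+\log(F/D)\ge0 .$$
The function $\log F$ is $t$-Lipschitz. Summing the first bound of (A.1) over all boxes gives $\int e^\phi d\mu\le Ct^{-k}$. In particular $\phi(U)$ and $\phi(U')$ are integrable, and
$$J\le t+E[\phi(U)-\phi(U')]\le t+\int(1-S)_+\,\phi\,d\mu .$$
We have $(1-S)_+\le1$ and $\int(1-S)_+d\mu=\beta/2$. Using $\phi\le a+e^{\phi-a}$ with $a=(k+1)\log(1/t)$, we obtain
$$J\le Ct+\tfrac12(k+1)\beta\log(1/t).$$
Take $t=\beta/2$, or let $t\to0$ if $\beta=0$. □

## 5.3 Proof of Theorem 3

Call a measure $\nu$ *$r$-balanced* if $D_r^\nu(x)=D_r^\nu(y)$ for all $x,y\in\operatorname{supp}\nu$ with $|x-y|<r$. Every support point of a vague limit is a limit of support points, so this condition is closed in $\mathcal M$. Part (ii) of the next lemma is a form of the quasi-Palm property of Hochman (2010). We prove it directly because our designs vary with $n$.

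**Lemma 3** *Let $U_n\sim\mu_n$, let $H_n>0$ be independent of $U_n$, and put $\nu_n=(\mu_n)_{U_n,H_n}$. The laws of the $\nu_n$ are tight. If $\nu_n\to\nu$ in law, then:*

(i) *$0\in\operatorname{supp}\nu$ almost surely.*

(ii) *If a Borel set $\mathcal A\subset\mathcal M$ contains $\nu$ almost surely, then almost surely $\nu_{x,1}\in\mathcal A$ for $\nu$-almost all $x$.*

(iii) *If $r>0$ and $E\beta_{\mu_n}(rH_n)\to0$, then $\nu$ is almost surely $r$-balanced.*

(iv) *If almost surely $D_1^\nu=1$ on $\operatorname{supp}\nu$, then $E\beta_{\mu_n}(H_n)\to0$.*

*Proof.* By (A.2), $E\nu_n(B(0,R))\le C_R$, which gives tightness. It also gives $E[1/D_r^{\nu_n}(0)]\le C_{1/r}$ for every $r>0$. This bound passes to the limit and proves (i).

The map $(\nu,x)\mapsto D_r^\nu(x)$ is continuous, and so is $(\nu,x)\mapsto\nu_{x,r}$ on the open set where it is defined. For bounded continuous $\Phi$, the integral $\int\Phi(\nu,x)K_r(x)\,d\nu(x)$ is continuous in $\nu$. By monotone approximation it is lower semicontinuous whenever $\Phi\ge0$ is. This applies to the integrands below, which we set to zero where they are undefined.

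For (ii), take $R\ge1$ and a continuous $F:\mathcal M\to[0,1]$, and put
$$\Lambda F(\nu)=\int F(\nu_{x,1})\frac{K_R(x)}{D_R^\nu(0)}\,d\nu(x).$$
Fubini's theorem and (A.2) give
$$E\Lambda F(\nu_n)=E\big[F(\nu_n)S^{\mu_n}_{RH_n}(U_n)\big]\le CEF(\nu_n).$$
By lower semicontinuity, $E\Lambda F(\nu)\le CEF(\nu)$. This is an inequality between two finite measures on $\mathcal M$, so it extends to Borel $F$. Take $F=1-1_{\mathcal A}$ and $R=1,2,\dots$

For (iii), put
$$\Gamma(\nu)=\int K_r(y)\Big|\frac1{D_r^\nu(0)}-\frac1{D_r^\nu(y)}\Big|\,d\nu(y).$$
By (A.6) and Theorem 2, $E\Gamma(\nu_n)\le E\sqrt{2J_{\mu_n}(rH_n)}\to0$. Hence $\Gamma(\nu)=0$ almost surely. By (ii), $D_r^\nu(x)=D_r^\nu(y)$ for $\nu\otimes\nu$-almost all pairs with $|x-y|<r$. Continuity extends this to the support.

For (iv), $S_1^\nu(0)$ is lower semicontinuous in $\nu$ and equals one almost surely in the limit. Therefore $E\beta_{\mu_n}(H_n)=2E(1-S_1^{\nu_n}(0))_+\to0$. □

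Call $\nu\in\mathcal M$ *recurrent* if $0\in\operatorname{supp}\nu$ and, for $\nu$-almost every $x$, there are $r_j\to0$ with $\nu_{x,r_j}\to\nu_{x,1}$. We call such $x$ points of recurrence.

**Lemma 4** *In Lemma 3, let $\log H_n$ be uniform on an interval whose length tends to infinity. Then $\nu_{0,r}$ has the same law as $\nu$ for every $r>0$, and $\nu$ is almost surely recurrent.*

*Proof.* The total variation distance between the laws of $H_n$ and $rH_n$ tends to zero. By Lemma 3(i), the map $\nu\mapsto\nu_{0,r}$ is continuous at almost every limit. This proves invariance.

Poincaré's recurrence theorem, applied to $\nu\mapsto\nu_{0,1/2}$ on the separable metric space $\mathcal M$, gives $\liminf_j\varrho(\nu_{0,2^{-j}},\nu)=0$ almost surely. Lemma 3(ii) transfers this from the origin to almost every point. □

**Lemma 5** *Let $\nu$ be recurrent, and let $\Pi$ be the linear span of its support.*

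(i) *If $\Phi\in C^1(\mathbb R^k)$ is locally constant on $\operatorname{supp}\nu$, then $\nabla\Phi\perp\Pi$ on $\operatorname{supp}\nu$.*

(ii) *If $\nu$ has an atom, or a nonzero part that is absolutely continuous with respect to Lebesgue measure on $\Pi$, then $\nu$ is flat.*

(iii) *If $\nu$ is $r$-balanced for all $r>0$, then $\nu$ is flat.*

*Proof.* (i) Let $x\in\operatorname{supp}\nu$ be a point of recurrence and $z\in\operatorname{supp}\nu$. There are $z_j\in\operatorname{supp}\nu$ with $(z_j-x)/r_j\to z-x$. Eventually $\Phi(z_j)=\Phi(x)$, so $\nabla\Phi(x)\cdot(z-x)=0$. These differences span $\Pi$, because the support contains $0$. Points of recurrence are dense in the support, and $\nabla\Phi$ is continuous.

(ii) At an atom $x$ we have $\nu_{x,r}\to\delta_0$ as $r\to0$. At almost every point of an absolutely continuous part, Lebesgue's differentiation theorem shows that $\nu_{x,r}$ converges to a multiple of Lebesgue measure on $\Pi$. In either case we can choose $x$ to be a point of recurrence. Then $\nu_{x,1}$ is flat, and so is $\nu$ because $0\in\operatorname{supp}\nu$.

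(iii) We may assume that $\ell=\dim\Pi\ge1$ and that $\nu$ has no atoms. Take a smooth probability density $\chi$ with compact support in $(1,2)$, and put $\tilde\kappa(t)=\int\kappa(st)\chi(s)\,ds$. This function is nonincreasing, smooth on $(0,\infty)$ and $C^1$ on $[0,\infty)$. As $t\downarrow0$,
$$t\tilde\kappa''(t)=-\int\kappa'(st)\,(s^2\chi(s))'\,ds\to0 .$$
Hence $u\mapsto\tilde\kappa(|u|^2)$ is $C^2$ with compact support. The function
$$\Phi_r(x)=\int\tilde\kappa(|x-z|^2/r^2)\,d\nu(z)=\int D^\nu_{r/\sqrt s}(x)\chi(s)\,ds$$
is therefore $C^2$, and it is locally constant on the support.

For $e\in\Pi$, part (i) gives $\partial_e\Phi_r=0$ on the support. Applying (i) again, now to $\partial_e\Phi_r$, gives $\partial_e^2\Phi_r=0$ there. Sum over an orthonormal basis of $\Pi$. With $\psi=-\tilde\kappa'\ge0$ and $t=|x-z|^2/r^2$, we obtain
$$\int\{\ell\psi(t)+2t\psi'(t)\}\,d\nu(z)=0\qquad(x\in\operatorname{supp}\nu,\ r>0).$$
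This says that $M_x(r)=\int\psi(|x-z|^2/r^2)\,d\nu(z)$ satisfies $rM_x'=\ell M_x$. Thus $M_x(r)=M_x(1)r^\ell$.

The function $\psi$ is bounded away from zero on some interval $[t_1^2,t_2^2]$ with $0<t_1<t_2$. Hence $\nu\{z:t_1r\le|z-x|\le t_2r\}\le CM_x(1)r^\ell$. Summing over a geometric sequence of annuli gives $\nu(B(x,r))=O(r^\ell)$ at every point of the support. A singular measure on $\Pi$ has infinite density at almost all of its own points. So $\nu$ is absolutely continuous on $\Pi$, and (ii) applies. □

To prove (3.1), let $\log H_n$ be uniform on $[\log a_n,\log b_n]$. Suppose that $E\beta_{\mu_n}(H_n)\to0$. Then also $E\beta_{\mu_n}(rH_n)\to0$ for every $r>0$. By Lemmas 3 and 4, every subsequential limit $\nu$ is almost surely recurrent and $r$-balanced for all rational $r$, hence by continuity for all $r$. Lemma 5 shows that it is flat. By tightness, $E\varrho(\nu_n,\mathcal F)\to0$.

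Conversely, each $\nu\in\mathcal H$ satisfies $D_1^\nu=1$ on its support, and this condition is closed. So Lemma 3(iv) gives, for any choice of the $H_n$,
$$E\varrho(\nu_n,\mathcal H)\to0\quad\Longrightarrow\quad E\beta_{\mu_n}(H_n)\to0 .\tag{A.7}$$
Since $\mathcal F\subset\mathcal H$, this completes the proof of (3.1).

Finally, the logarithmic averages of a bounded nonnegative function over $[a,1]$ tend to zero if and only if the function tends to zero along a set of logarithmic density one. Any sequence $h=g\to0$ becomes admissible when its terms are repeated often enough. The equivalence of (a) and (b) now follows from Theorem 1(ii). □

## 5.4 Proof of Theorem 4

*Proof of (i).* As just noted, consistency for all admissible sequences is equivalent to $\lim_{h\to0}\beta(h)=0$. Sufficiency follows from (A.7). For necessity, by Lemma 3 we must show that a measure $\nu\in\mathcal M$ is homogeneous if its support $\Sigma$ contains $0$ and it is $r$-balanced for all $r$. We may assume that $\Sigma$ has at least two points.

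Let $\tau_x$ be the image of $\nu$ under $z\mapsto(z-x)^2$. For $x,y\in\Sigma$ at distance $a$, balance means that $\int(s-t)_+^p\,d(\tau_x-\tau_y)(t)=0$ for all $s>a^2$. Differentiating $p+1$ times in the sense of distributions gives $\tau_x=\tau_y$ on $(a^2,\infty)$. What remains is a polynomial identity in $s$. Since $p\ge2$, we conclude that
$$\tau_x=\tau_y\ \text{ on }(a^2,\infty),\qquad \int_{[0,a^2]}t^j\,d(\tau_x-\tau_y)(t)=0\quad(j=0,1,2).\tag{A.8}$$
Call $c$ a *centre* if reflection at $c$ preserves $\nu$.

*Step 1: every nonisolated $x\in\Sigma$ is a centre.* The function $D_r^\nu$ is $C^1$, so its derivative at $x$ vanishes for every $r$. Thus
$$\int(s-(z-x)^2)_+^{p-1}(z-x)\,d\nu(z)=0\qquad(s>0).$$
Differentiating $p$ times shows that the image of $(z-x)\,d\nu(z)$ under $z\mapsto(z-x)^2$ is zero. This is symmetry about $x$.

*Step 2: if $x\in\Sigma$ is isolated and $y$ is a nearest other point of $\Sigma$, then $c=(x+y)/2$ is a centre.* Put $a=|x-y|$. On $[0,a^2]$ the measure $\tau_x$ is carried by the endpoints. Integrating $t(a^2-t)$ in (A.8) shows that the same holds for $\tau_y$. The moments of orders zero and one then give $\tau_x=\tau_y$. In particular $\nu\{x\}=\nu\{y\}$.

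Let $\nu'$ be the reflection of $\nu$ at $c$. The signed measure $\nu-\nu'$ is odd about $c$. It is also odd about $y$, because its image under $z\mapsto(z-y)^2$ is $\tau_y-\tau_x=0$. Hence it has period $a$. It vanishes on the closed interval between $x$ and $y$, so it is zero.

*Step 3: transitivity.* By Steps 1 and 2, every point of $\Sigma$ is a nearest point of $\Sigma$ to some centre. The centres form a set $c+G/2$, where $G$ is the closed group of translations preserving $\nu$. If $G=\mathbb R$, then $\nu$ is a multiple of Lebesgue measure. If $G=\{0\}$, then $\nu$ consists of two equal atoms.

Otherwise, let $I=[c,c']$ be the interval between two consecutive centres. The measure $\nu$ is generated from its restriction to $I$ by reflections at centres. Every point of $\Sigma\cap I$ is nearest to some centre, so it is the smallest or the largest point of $\Sigma\cap I$. If there is only one such point, $\nu$ is homogeneous.

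Suppose there are two, $x<y$, with masses $m_1,m_2$ and distance $b$. Their midpoint is not a centre, so by Step 2 neither is a nearest neighbour of the other. Hence $a_1=2(x-c)$ and $a_2=2(c'-y)$ lie in $(0,b)$. The restrictions of $\tau_x$ and $\tau_y$ to $[0,b^2]$ are
$$m_1\delta_0+m_1\delta_{a_1^2}+m_2\delta_{b^2}\qquad\text{and}\qquad m_2\delta_0+m_2\delta_{a_2^2}+m_1\delta_{b^2}.$$
By (A.8), $m_1=m_2$ and then $a_1=a_2$. This makes the midpoint of $I$ a centre, a contradiction. The cases that remain also give the list following Theorem 4.

*Proof of (ii).* Suppose that the assertion fails for some $\epsilon$. Then there are measures $\mu_n$, intervals $[a_n,b_n]$ with $b_n/a_n\to\infty$, and subsets $A_n$ of logarithmic share at least $\epsilon$, on which $\beta_{\mu_n}\le1/n$ and $\Delta^{\mathcal F}_{\mu_n}\ge\epsilon$.

Apply Lemma 3 with scales drawn from $dh/h$, normalized on $[a_n,b_n]$ and on $A_n$ respectively. Let $\nu$ and $\nu^*$ be the limits along a common subsequence. The law of $\nu^*$ is at most $1/\epsilon$ times that of $\nu$. Moreover $\nu^*$ is almost surely $1$-balanced, and $E\varrho(\nu^*,\mathcal F)\ge\epsilon$. So with positive probability $\nu$ is $1$-balanced and not flat.

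By Lemma 4, the probability that $\nu$ is $r$-balanced and not flat does not depend on $r$. Fubini's theorem now yields a recurrent, nonflat measure, again called $\nu$, which is $\sqrt s$-balanced for all $s$ in a set $A$ of positive Lebesgue measure.

By Lemma 5(ii), $\nu$ is singular and has no atoms. Since $K'$ is Lipschitz and $K''$ is continuous except possibly at $\pm1$, the function $D_r^\nu$ is $C^2$. Two applications of Lemma 5(i) give $(D^\nu_{\sqrt s})''(0)=0$ for $s\in A$. Put
$$F(s)=\int(s-z^2)_+^{p-1}d\nu(z),\qquad F_0(s)=\nu\{z:z^2<s\}.$$
Computing the second derivative, we obtain
$$(2p-1)F(s)-2sF'(s)=0\qquad(s\in A).\tag{A.9}$$
Here $F^{(p-1)}=(p-1)!\,F_0$, and the monotone function $F_0$ is differentiable almost everywhere. A function that vanishes on a set has derivative zero at each nonisolated point of that set at which it is differentiable. Applying this $p-1$ times to (A.9) gives
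$$F_0(s)=2sF_0'(s)\qquad\text{for almost all }s\in A .$$
The left side is positive because $0\in\operatorname{supp}\nu$. The right side vanishes almost everywhere because $\nu$ is singular. This contradiction completes the proof. □
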